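# The Cost of Inexact Solves in Flexible Coordinate Descent: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth problem, the Flexible Coordinate Descent (FCD) method of Fountoulakis and Tappenden can solve the Newton system on a uniformly random set of $\tau$ out of $N$ coordinates by conjugate gradients (CG), stopped at relative residual $\eta$. We determine the worst-case cost of this stopping rule on quadratics with condition number $\kappa$. It multiplies the iteration bound for exact block solves by at most $1+\eta^2\kappa$. We show that, for every fixed ratio $\tau/N<1$, a factor of order $\eta^2\kappa$ does occur once $\eta^2\kappa$ exceeds a constant. Hence a fixed tolerance preserves the exact bound on all such problems if and only if $\eta=O(\kappa^{-1/2})$. For $\tau=N$, by contrast, any fixed $\eta<1$ leaves only a logarithmic dependence on $\kappa$. The hard matrices have constant diagonal, and exact block solves reach accuracy $\epsilon$ on them with $O(\ln(1/\epsilon))$ CG steps in total. Adaptive tolerances that stay above $\eta$ can still lose a factor of order $\eta^2\kappa/\ln^2(2/\eta)$. These examples have very large dimension. For sufficiently small $\tau/N$ we give examples of polynomial dimension, which also attain the dependence of our upper bound on $\tau/N$.

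## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbf R^N} f(x):=\tfrac12\langle x,Ax\rangle,\qquad \mu I\preceq A\preceq I,\qquad \kappa:=1/\mu. \tag{1}$$

After a translation and a scaling, every strongly convex quadratic with condition number at most $\kappa$ has this form.

FCD [5] combines three ideas. A fresh random set $S$ of $\tau$ coordinates is drawn at every iteration. The model on $S$ may use the principal submatrix $A_S$ of the Hessian. The model is minimized only approximately, which in the smooth case means running CG until the residual has shrunk by a factor $\eta$.

Each idea is well supported. With exact solves, the first two give a linear rate $\sigma(A)$ that can be independent of $\kappa$ [13, 15]. The third is the classical inexact Newton method [2]: if $\tau=N$, the gradient norm shrinks by the factor $\eta$ at every iteration, so $f(x_k)\le\kappa\eta^{2k}f(x_0)$. It is therefore natural to expect that a moderate $\eta$ costs few additional iterations and saves work overall [5, Section 8.2]. The experiments in [5] use $\eta=0.9$.

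We show that this expectation fails in the worst case as soon as a fixed fraction of the coordinates is left out. A block solve can leave a large gradient outside the block. That gradient inflates the stopping threshold of later solves, so CG stops before it detects the small eigenvalues. The truncated solves then create the large gradient again. This cycle can last for order $\eta^2\kappa$ iterations on a problem where exact solves converge at a constant rate.

### 1.1 Literature review

The rate $\sigma(A)$ for exact block solves is due to Qu et al. [13] and Gower and Richtárik [6]. Tu et al. [15] used rank-one perturbations of the identity to show that random subsets can be much better than a fixed partition. Our examples are direct sums of small matrices of a similar kind.

The stopping test of FCD descends from those in [2] and [1], and adaptive tolerances for Newton's method are studied in [4]. For problem (1), the bound of [5, Section 7.3] is of order $(N/\tau)\kappa^3(1-\eta)^{-2}$ in the worst case, up to a logarithm.

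Other analyses of inexact block methods measure the error differently. Tappenden, Richtárik and Gondzio [14] bound the error in the model value. Lee and Wright [8] require a fixed fraction of the optimal model decrease. Loizou and Richtárik [10] allow a prescribed number of steps of a linearly convergent inner solver. Dereziński and Yang [3] retain the exact rate by solving each subproblem accurately with a sketched preconditioner. Zhu and Qian [16] compare the residual with the length of the step.

These results are all upper bounds. Converting a relative residual into a relative model error can cost a factor $\kappa$ in one subproblem. That fact does not show that the iteration slows down, since for $\tau=N$ only a logarithmic dependence on $\kappa$ remains. We know of no earlier lower bound for the block method with this stopping rule.

### 1.2 Contributions

Put $p=\tau/N$. All results concern problem (1), the model matrix $A_S$, and CG in exact arithmetic.

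1. **An upper bound.** With tolerances at most $\eta$, FCD needs at most
$$\min\Big\{\frac{1+\eta^2\kappa}{\sigma(A)},\ \frac\kappa p\Big\}\ln\frac1{\epsilon\rho}$$
iterations, rounded up, to reduce $f$ by a factor $\epsilon$ with probability $1-\rho$ (Theorem 8). This elementary bound is the benchmark for the lower bounds, which are the main results.

2. **A matching lower bound for each sampling ratio.** Fix a rational $p\in(0,1)$ and use a constant tolerance $\eta$. If $\eta^2\kappa$ is large enough, there is a matrix with constant diagonal and $\sigma(A)\ge c(p)>0$ on which FCD needs $c(p)\,\eta^2\kappa\ln(1/\epsilon)$ iterations (Theorem 10). Each exact block solve takes at most $1/c(p)$ CG steps. Thus the slowdown also applies to the total work, and diagonal preconditioning does not remove it.

3. **Adaptive tolerances.** For fixed $p$ and $\kappa$ at least a multiple of $\ln(2/\eta)$, there is one problem on which every rule that keeps the tolerances above $\eta$ loses a factor of order $\eta^2\kappa/\ln^2(2/\eta)$ (Theorem 9).

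4. **Small blocks and polynomial dimension.** The dimensions in items 2 and 3 are exponential in the number of iterations. If $p$ is below an absolute constant and $\eta^2\kappa$ is above one, then matrices with $2\times2$ diagonal blocks and polynomial dimension attain the bound of item 1 up to an absolute constant (Theorem 11). That theorem also covers the values $p=10^{-3}$, $\eta=0.9$ used in [5].

### 1.3 Paper Outline

Section 2 fixes the notation and Section 3 states the algorithm. Section 4 constructs the test problems and analyzes FCD on them. The complexity results are proved in Section 5 and compared in Section 6.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $g=Ax$ for the gradient. The matrix $U_S$ consists of the columns of the identity indexed by $S$. We put $g_S=U_S^Tg$ and $A_S=U_S^TAU_S$. A superscript $+$ denotes the value of a quantity after one iteration.

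**The rate of exact solves.** Let $S$ be uniformly distributed among the subsets of $[N]$ of size $\tau$. Exact minimization over $S$ decreases $2f$ by $\Delta_*:=\langle g_S,A_S^{-1}g_S\rangle$. Following [13], we define

$$\sigma(A):=\lambda_{\min}\big(A^{1/2}\,\mathbf E[U_SA_S^{-1}U_S^T]\,A^{1/2}\big)=\min_{x\ne0}\frac{\mathbf E[\Delta_*]}{2f(x)}. \tag{2}$$

**Conjugate gradients.** Apply CG to $Ht=-b$, starting from zero, where $H\succ0$ and $b\neq0$. Let $t_{(i)}$ be the iterates, $r_{(i)}=b+Ht_{(i)}$ the residuals, and $\mathcal K_i=\operatorname{span}\{b,\dots,H^{i-1}b\}$. We use three standard facts [9].

- **(C1)** Up to termination, $r_{(0)},\dots,r_{(i-1)}$ is an orthogonal basis of $\mathcal K_i$. The iterate $t_{(i)}$ minimizes $\langle b,t\rangle+\frac12\langle t,Ht\rangle$ over $\mathcal K_i$, and $r_{(i)}\perp\mathcal K_i$.
- **(C2)** We have $r_{(i)}=R_i(H)b$ with $R_i(\lambda)=\prod_{l=1}^i(1-\lambda/\nu_l)$. The Ritz values $\nu_l$ are the eigenvalues of the compression of $H$ to $\mathcal K_i$.
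- **(C3)** If $H$ has at most $D$ distinct eigenvalues, the exact solution is reached in at most $D$ steps.

## 3 The Algorithm

We consider FCD as specified in [5, Section 7], with the Hessian submatrix as the model matrix.

> **Algorithm 1 (FCD for problem (1)).** For $k=0,1,\dots$:
>
> 1. Draw $S=S_k$ uniformly among the subsets of size $\tau$, independently of the past. Put $g=Ax_k$. If $g_S=0$, set $x_{k+1}=x_k$ and go to the next iteration.
> 2. Choose $\eta_k\in[0,1)$. Run CG on $A_St=-g_S$ from zero, and stop at the first iterate $t$ whose residual $r=g_S+A_St$ satisfies $\|r\|\le\eta_k\|g_S\|$.
> 3. Set $x_{k+1}=x_k+U_St$.

The tolerance $\eta_k$ may depend on $A$, on the past and on $S_k$. At least one CG step is taken, so (C1) and $A_S\preceq I$ give

$$\Delta:=\langle t,A_St\rangle=-\langle g_S,t\rangle=2f(x)-2f(x^+)\ \ge\ \|g_S\|^2. \tag{3}$$

By (3), the line search of [5] accepts the unit step for every parameter $\theta\le\frac12$, so we have omitted it. We study the random number of iterations

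$$K_\epsilon:=\min\{k: f(x_k)\le\epsilon f(x_0)\}.$$

## 4 Technical results

### 4.1 When CG misses a small eigenvalue

The first lemma shows that CG takes no long step if the right-hand side has little weight on the smallest eigenvalue, compared with the stopping threshold. It is in the spirit of the analysis of CG as a regularization method [7, 12].

**Lemma 1.** *Let $H$ have at most $D$ distinct eigenvalues, all in $\{\mu\}\cup[\lambda,1]$, where $0<\mu<\lambda$. Let $\Pi$ be the orthogonal projector onto $\ker(H-\mu I)$. Let $0<\omega<\|b\|$, and let $\ell$ be the first index with $\|r_{(\ell)}\|\le\omega$. If $4D\|\Pi b\|^2\le\omega^2$, then*

$$\langle z,Hz\rangle\ge\tfrac34\lambda\|z\|^2\qquad\text{for all }z\in\mathcal K_\ell.$$

*In particular, all roots of $R_\ell$ lie in $[\frac34\lambda,1]$.*

*Proof.* Every Ritz value is at least $\mu$, so $0\le R_i(\mu)\le1$ and $\|\Pi r_{(i)}\|\le\|\Pi b\|$. Write $z=\sum_{i<\ell}c_i\,r_{(i)}/\|r_{(i)}\|$. Then $\|z\|^2=\sum c_i^2$ by (C1). Since $\ell\le D$ and $\|r_{(i)}\|>\omega$ for $i<\ell$,

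$$\|\Pi z\|\le\frac{\|\Pi b\|}{\omega}\sum_{i<\ell}|c_i|\le\frac{\sqrt D\,\|\Pi b\|}{\omega}\|z\|\le\tfrac12\|z\|.$$

Hence $\langle z,Hz\rangle\ge\lambda\|z-\Pi z\|^2\ge\frac34\lambda\|z\|^2$. ∎

### 4.2 The test problems

We take $A=\operatorname{diag}(B,\dots,B)$ with $m$ copies of a $d\times d$ matrix $B$, where $d\ge2$. Thus $N=md$, and $m$ is always chosen so that $\tau=pN$ is an integer. The coordinates belonging to one copy form a *group*.

**Assumption 2.** *The symmetric matrix $B$ has a simple eigenvalue $\mu$ with unit eigenvector $v$, and its other eigenvalues lie in $[\frac12,1]$. The number $a>0$ satisfies $2a\le\min_iv_i^2$ and $\mu\le a/512$. The principal submatrices of $B$ have, all together, at most $D$ distinct eigenvalues.*

Note that $a\le\frac14$. If $z\in\mathbf R^d$ is supported on a proper subset $T$ of $[d]$, then

$$\langle z,Bz\rangle\ge\tfrac12\big(\|z\|^2-\langle v,z\rangle^2\big)\ge\tfrac12(1-\|v_T\|^2)\|z\|^2\ge a\|z\|^2.$$

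So $A_S$ has at most $D$ distinct eigenvalues, all in $\{\mu\}\cup[a,1]$. Its $\mu$-eigenspace is spanned by the copies of $v$ in the groups that lie entirely in $S$.

An exact solve sets each of those groups to zero and does not increase the contribution of any other group to $f$. By (2),

$$\sigma(A)\ge\prod_{i=0}^{d-1}\frac{\tau-i}{N-i}\ge\frac{p^d}2\qquad\text{if }\tau\ge d^2. \tag{4}$$

Let $x^j$, $g^j$ and $t^j$ be the parts of $x$, $g$ and $U_St$ in group $j$, and let $r^j$ be the corresponding part of $r$. Put $\gamma^j=\langle v,g^j\rangle$ and $y^j=x^j-\langle v,x^j\rangle v$. We track the quantities

$$\Gamma=\sum_j(\gamma^j)^2,\qquad Y=\sum_j\langle y^j,By^j\rangle,\qquad G=\|g\|^2,\qquad V=2\mu f(x).$$

Assumption 2 and (3) give

$$V=\Gamma+\mu Y,\qquad \Gamma+\tfrac12Y\le G\le\Gamma+Y,\qquad V^+=V-\mu\Delta. \tag{5}$$

Let $T_j\subseteq[d]$ be the set of positions of group $j$ that belong to $S$. For $T\subseteq[d]$, put $\pi_T=p^{|T|}(1-p)^{d-|T|}$, and let $\pi_{\min}=\min_T\pi_T$.

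**Definition 3.** *The sample $S$ is **balanced** at $x$ if, for every $T\subseteq[d]$,*

$$\tfrac12\pi_T\Gamma\le\sum_{j:T_j=T}(\gamma^j)^2\le2\pi_T\Gamma,\qquad \tfrac12\pi_TG\le\sum_{j:T_j=T}\|g^j\|^2\le2\pi_TG,$$

*and if, in addition, $\frac12pG\le\|g_S\|^2\le2pG$.*

**Lemma 4.** *If $\Gamma>0$, the probability that $S$ is not balanced at $x$ is at most*

$$\frac{60\,d\,2^d}{\pi_{\min}^2\Gamma^2}\sum_j\|g^j\|^4.$$

*Proof.* Definition 3 involves at most $3\cdot2^d$ sums. Each has the form $X=\sum_j\phi_j(T_j)$ with $0\le\phi_j\le w_j:=\|g^j\|^2$. Each is compared with $\bar X=\sum_j\sum_T\pi_T\phi_j(T)$, and $\bar X\ge\pi_{\min}\Gamma$. Put $\psi_j=\phi_j-\sum_T\pi_T\phi_j(T)$, so that $|\psi_j|\le w_j$.

For $i\ne j$, the pair $(T_i,T_j)$ is determined by $2d$ draws without replacement from an urn with $\tau$ ones and $N-\tau$ zeros. Drawing with replacement gives the law $\pi\otimes\pi$. The two procedures can be coupled so that they differ with probability at most $\binom{2d}2/N\le2d/m$. Therefore $|\mathbf E[\psi_i(T_i)\psi_j(T_j)]|\le(4d/m)w_iw_j$, and

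$$\mathbf E[(X-\bar X)^2]\le\sum_jw_j^2+\frac{4d}m\Big(\sum_jw_j\Big)^2\le5d\sum_jw_j^2.$$

A violation requires $|X-\bar X|>\bar X/2$. Markov's inequality and a union bound finish the proof. ∎

### 4.3 One iteration

Fix $\eta\in(0,1)$. We will maintain the two inequalities

$$Y\le128\,V/a, \tag{6}$$

$$\eta^2G\ge16Dp^{d-1}\,\Gamma. \tag{7}$$

The first says that most of $f$ lies along the copies of $v$. The second says that the stopping threshold is large enough to hide this part from CG.

Put $\Phi=V-2\mu Y$. Since $\mu\le a/512$, inequality (6) implies

$$\mu Y\le\tfrac14V,\qquad \Gamma\ge\tfrac34V,\qquad \tfrac12V\le\Phi\le V,\qquad G\le129\,V/a. \tag{8}$$

**Lemma 5.** *Let Assumption 2 hold. Suppose that $x\ne0$ satisfies (6) and (7), that $S$ is balanced at $x$, and that $\eta_k\ge\eta$. Then $4D\|\Pi g_S\|^2\le\eta_k^2\|g_S\|^2$, where $\Pi$ projects onto $\ker(A_S-\mu I)$. Moreover, $x^+$ satisfies (6), and*

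$$\Phi^+\ge\Big(1-\frac{32p\mu}a\Big)\Phi,\qquad \|t\|^2\le\frac{544\,V}{a^2}.$$

*Proof.* By balance and (7),

$$4D\|\Pi g_S\|^2=4D\sum_{j:T_j=[d]}(\gamma^j)^2\le8Dp^d\Gamma\le\tfrac12p\eta^2G\le\eta_k^2\|g_S\|^2.$$

Lemma 1 with $\lambda=a$ now gives $\|t\|^2\le2\Delta/a$.

We have $(\gamma^j)^+=\gamma^j+\mu\langle v,t^j\rangle$, and $t^j$ is supported on $T_j$. Since $\sum_T\pi_T\|v_T\|^2=p$, balance gives $\sum_j(\gamma^j)^2\|v_{T_j}\|^2\le2p\Gamma$. By the Cauchy–Schwarz inequality,

$$\frac{\Gamma-\Gamma^+}\mu\le-2\sum_j\gamma^j\langle v,t^j\rangle\le2\sqrt{2p\Gamma}\,\|t\|\le4\sqrt{\frac{p\Gamma\Delta}a}\le\frac\Delta2+\frac{8pV}a.$$

By (5), $Y^+=Y-\Delta+(\Gamma-\Gamma^+)/\mu$. Hence

$$Y^+\le Y-\frac\Delta2+\frac{8pV}a. \tag{9}$$

The remaining claims follow from (9). First, (3), balance and (5) give $\Delta\ge pG/2\ge pY/4$. Using $128\mu/a\le\frac14$ and then (6),

$$Y^+-\frac{128V^+}a\le Y-\frac\Delta4+\frac{8pV}a-\frac{128V}a\le\Big(1-\frac p{16}\Big)\Big(Y-\frac{128V}a\Big)\le0.$$

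Second, by (8),

$$\Phi^+=V-\mu\Delta-2\mu Y^+\ge\Phi-\frac{16p\mu V}a\ge\Big(1-\frac{32p\mu}a\Big)\Phi.$$

Third, $Y^+\ge0$ gives $\Delta\le2Y+16pV/a\le272V/a$, so $\|t\|^2\le544V/a^2$. ∎

Since $G\ge\Gamma$, inequality (7) is automatic when $\eta^2\ge16Dp^{d-1}$. For smaller $\eta$ the gradient has to be kept large, and the stopping test itself does this.

Suppose that $v$ has norm at most $\delta$ outside a set $J$. A solve that covers $J$ makes the gradient nearly zero there, but barely changes $\gamma^j=\langle v,g^j\rangle$. The gradient on the other coordinates of the group must then have size about $|\gamma^j|/\delta$ or more. The next lemma makes this precise.

**Lemma 6.** *Let $J$ be a nonempty proper subset of $[d]$, let $q=p^{|J|}$, and let $\delta>0$. Suppose that*

$$\sum_{i\notin J}v_i^2\le\delta^2,\qquad \mu\le\frac{a\sqrt q}{512},\qquad \frac{512\,dDp^d\delta^2}q\le\eta^2\le\frac{aq}{2^{13}p}. \tag{10}$$

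*Put $\beta=q/(32dp\delta^2)$. Then $G\ge\beta V$ implies (7). If, in the setting of Lemma 5, $G\ge\beta V$ and $\eta_k=\eta$, then $G^+\ge\beta V^+$.*

*Proof.* The lower bound on $\eta^2$ says that $\eta^2\beta\ge16Dp^{d-1}$. As $V\ge\Gamma$, the first claim follows.

Let $I=\{j:T_j\supseteq J\}$. The new gradient equals $r$ on $S$. Splitting $\langle v,(g^j)^+\rangle$ between $T_j$ and its complement gives, for $j\in I$,

$$|\gamma^j|-\mu\|t^j\|\le|(\gamma^j)^+|\le\|r^j\|+\delta\|(g^j)^+\|.$$

By the triangle inequality in $\mathbf R^I$,

$$\delta\Big(\sum_{j\in I}\|(g^j)^+\|^2\Big)^{1/2}\ge\Big(\sum_{j\in I}(\gamma^j)^2\Big)^{1/2}-\mu\|t\|-\|r\|.$$

We estimate the three terms on the right. Since $\sum_{T\supseteq J}\pi_T=q$, balance and (8) give $\sum_{j\in I}(\gamma^j)^2\ge\frac38qV$. Lemma 5 and (10) give $\mu\|t\|\le\frac1{16}\sqrt{qV}$. The stopping test, (8) and (10) give

$$\|r\|^2\le2p\eta^2G\le258\,p\eta^2V/a\le qV/16.$$

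Because $\sqrt{3/8}-\frac1{16}-\frac14>\frac14$, we obtain

$$\sum_{j\in I}\|(g^j)^+\|^2\ge\frac{qV}{16\delta^2}=2dp\,\beta V.$$

The groups with $T_j=\emptyset$ are unchanged and do not belong to $I$. Since $\sum_{T\neq\emptyset}\pi_T\le dp$, balance shows that they contribute at least $\max\{1-2dp,0\}\,G$ to $G^+$. Altogether,

$$G^+\ge\big(\max\{1-2dp,0\}+2dp\big)\beta V\ge\beta V\ge\beta V^+. \qquad ∎$$

### 4.4 Many iterations

Put $\xi^j=\langle x^j,Bx^j\rangle$. Let $R$ be the polynomial in (C2) at which the inner solve stops. The nonzero part of $t^j$ is $B_{T_j}^{-1}(R(B_{T_j})-I)g^j_{T_j}$. Therefore

$$(\xi^j)^+=\xi^j+\sum_u\big(R(\lambda_u)^2-1\big)\frac{\langle u,g^j_{T_j}\rangle^2}{\lambda_u}, \tag{11}$$

where $u$ runs over an orthonormal eigenbasis of $B_{T_j}$ and $\lambda_u$ is the eigenvalue of $u$.

We start every group from the same vector, chosen so that

$$\xi^j_0=1,\qquad \langle y_0^j,By_0^j\rangle=128\mu/a. \tag{12}$$

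This is possible because $128\mu/a\le\frac14$. Let $\mathcal B_k$ be the event that $S_i$ is balanced at $x_i$ for every $i<k$.

**Proposition 7.** *Let Assumption 2 and (12) hold. Suppose that one of the following holds:*

- *(A) $\eta^2\ge16Dp^{d-1}$, and $\eta_k\ge\eta$ for all $k$;*
- *(B) the conditions (10) hold, and $\eta_k=\eta$ for all $k$.*

*Let $\epsilon\in(0,\frac14)$, $\rho\in(0,1)$ and $K=\lfloor a\kappa\ln(1/\epsilon)/(128p)\rfloor$. Let $W$ satisfy $\mathbf E[(\xi_k^j)^2\mathbf 1_{\mathcal B_k}]\le W$ for all $j$ and all $k\le K$. The choice $W=\kappa^{4DK}$ is always valid. If*

$$m\ge\frac{240\,d\,2^d\kappa^2KW}{\pi_{\min}^2\epsilon^2\rho}, \tag{13}$$

*then*

$$\mathbf P\Big(K_\epsilon>\frac{a\kappa}{128p}\ln\frac1\epsilon\Big)\ge1-\rho.$$

*Furthermore, for any $m$, on $\mathcal B_k$ the point $x_k$ is nonzero and satisfies (6) and (7). In case (B) it also satisfies $G_k\ge\beta V_k$.*

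*Proof.* We have $V_0=\mu m$, and $x_0$ satisfies (6) with equality. In case (A), inequality (7) holds at every point. In case (B), $q\le p$ and $\delta^2\ge2a$ give $\beta\le1/a$, so $G_0\ge Y_0/2=64V_0/a\ge\beta V_0$. The last assertions now follow by induction from Lemmas 5 and 6.

On $\mathcal B_k$ with $k\le K$, Lemma 5, (8) and the inequality $1-s\ge e^{-2s}$ for $s\in[0,\frac12]$ give

$$V_k\ge\Phi_k\ge\tfrac12\Big(1-\frac{32p\mu}a\Big)^kV_0\ge\tfrac12\sqrt\epsilon\,V_0>\epsilon V_0.$$

Thus $K_\epsilon\ge K+1$ on $\mathcal B_K$. By (8), we also have $\Gamma_k\ge\epsilon\mu m/2$ on $\mathcal B_k$. Since $\|g^j\|^2\le\xi^j$ and $S_k$ is independent of the past, Lemma 4 yields, for $k<K$,

$$\mathbf P(\mathcal B_k\setminus\mathcal B_{k+1})\le\frac{240\,d\,2^d\kappa^2W}{\pi_{\min}^2\epsilon^2m}.$$

Summing over $k$ and using (13) gives $\mathbf P(\mathcal B_K)\ge1-\rho$.

It remains to justify $W=\kappa^{4DK}$. The polynomial $R$ has degree at most $D$ and roots in $[\mu,1]$, so $|R|\le\kappa^D$ on $[\mu,1]$. Also $\sum_u\langle u,g^j_{T_j}\rangle^2/\lambda_u\le\xi^j$, because the left side is the decrease of $\xi^j$ under an exact solve. By (11), $(\xi^j)^+\le\kappa^{2D}\xi^j$ at every iteration. ∎

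## 5 Iteration complexity results

Throughout this section $\rho\in(0,1)$. In the lower bounds, $\epsilon\in(0,\frac14)$ and $p$ is rational.

### 5.1 An upper bound

**Theorem 8.** *Let $A$ be any matrix as in (1), let $\epsilon\in(0,1)$, and let $\eta_k\le\eta$ for all $k$. With probability at least $1-\rho$,*

$$K_\epsilon\le\Big\lceil\min\Big\{\frac{1+\eta^2\kappa}{\sigma(A)},\ \frac\kappa p\Big\}\ln\frac1{\epsilon\rho}\Big\rceil.$$

*Proof.* By (C1), $r\perp t$. Substituting $g_S=r-A_St$ and using (3) gives

$$\Delta_*=\Delta+\langle r,A_S^{-1}r\rangle\le\Delta+\kappa\eta^2\|g_S\|^2\le(1+\eta^2\kappa)\Delta. \tag{14}$$

By (2), $\mathbf E[\Delta]\ge2f(x)\sigma(A)/(1+\eta^2\kappa)$. By (3), we also have $\mathbf E[\Delta]\ge p\|g\|^2\ge2f(x)p/\kappa$. Hence $\mathbf E[f(x_k)]\le(1-1/M)^kf(x_0)$, where $M$ is the minimum in the statement. Markov's inequality completes the proof. ∎

The case $\eta=0$ is the known bound $\sigma(A)^{-1}\ln(1/(\epsilon\rho))$ for exact solves.

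### 5.2 A lower bound for adaptive tolerances

**Theorem 9.** *Let $p,\eta\in(0,1)$, and let $d\ge2$ be the least integer with $16(d+1)p^{d-1}\le\eta^2$. Let $\kappa\ge1024d$. There are a dimension $N$, a matrix $A$ as in (1) with constant diagonal, and a point $x_0$ with the following properties.*

1. *$\sigma(A)\ge p^2\eta^2/(32d)$, and every $A_S$ has at most $d+1$ distinct eigenvalues.*
2. *For every rule that chooses $\eta_k\ge\eta$,*
$$\mathbf P\Big(K_\epsilon>\frac\kappa{256\,dp}\ln\frac1\epsilon\Big)\ge1-\rho.$$

*Proof.* Take $v=(1,\dots,1)^T/\sqrt d$ and $B=I-(1-\mu)vv^T$. The eigenvalues of the principal submatrices of $B$ are among the numbers $1-(1-\mu)i/d$, $0\le i\le d$. Thus Assumption 2 holds with $a=1/(2d)$ and $D=d+1$. Case (A) of Proposition 7 gives property 2 for large $m$.

If $d>2$, the minimality of $d$ gives $p^d\ge p^2\eta^2/(16d)$. For $d=2$ this inequality is trivial. Property 1 follows from (4). ∎

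For fixed $p$ we have $d=O(\ln(2/\eta))$. For fixed $\rho$, the ratio between this lower bound and the bound for exact solves is therefore at least of order $\eta^2\kappa/\ln^2(2/\eta)$.

### 5.3 A sharp lower bound for a fixed tolerance

**Theorem 10.** *For every rational $p\in(0,1)$ there is $c=c(p)>0$ with the following property. Let $\eta\in(0,1)$ and $\eta^2\kappa\ge1/c$. Then there are a dimension $N$, a matrix $A$ as in (1) with constant diagonal, and a point $x_0$ such that:*

1. *$\sigma(A)\ge c$, and every $A_S$ has at most $1/c$ distinct eigenvalues;*
2. *if $\eta_k=\eta$ for all $k$, then*
$$\mathbf P\Big(K_\epsilon>c\,\eta^2\kappa\ln\frac1\epsilon\Big)\ge1-\rho.$$

*Proof.* Choose an integer $n\ge2$, depending only on $p$, such that

$$512\cdot12\,(n+1)(n+2)\,p^n\le\eta_0^2,\qquad\text{where }\eta_0^2:=\frac p{2^{16}n}. \tag{15}$$

If $\eta>\eta_0$, apply Theorem 9 with $\eta_0$ in place of $\eta$. The integer $d$ there depends only on $p$, and $\kappa\ge\eta^2\kappa$, so the claim follows for small enough $c$.

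Now let $\eta\le\eta_0$. Put $\delta=\eta/\eta_0\le1$ and $d=n+2$. Let $u\in\mathbf R^d$ be a unit vector with

$$u_1^2=u_2^2=\frac12-\frac{\delta^2}4,\qquad u_3^2=\dots=u_d^2=\frac{\delta^2}{2n}.$$

Put $P=I-uu^T$ and let $\Lambda$ be the diagonal part of $P$, so that $\frac12I\preceq\Lambda\preceq I$. Define

$$C=\Lambda^{-1/2}P\Lambda^{-1/2},\qquad B=\mu I+\tfrac12(1-\mu)C.$$

The matrix $C$ has unit diagonal, so $B$ has constant diagonal.

We verify Assumption 2. The nonzero eigenvalues of $C$ are those of $P\Lambda^{-1}P$ on $u^\perp$, and they lie in $[1,2]$. So $B$ has the simple eigenvalue $\mu$, and its other eigenvalues lie in $[\frac12,1]$. The eigenvector $v$ is proportional to $\Lambda^{1/2}u$, which gives $\frac12u_i^2\le v_i^2\le2u_i^2$. Hence

$$\sum_{i\ge3}v_i^2\le\delta^2,\qquad \min_iv_i^2\ge\frac{\delta^2}{4n},$$

and we take $a=\delta^2/(8n)$.

Up to permutation, $C$ has at most $3(n+1)$ different principal submatrices. Each is a rank-one modification of a diagonal matrix with at most two distinct entries, so it has at most four distinct eigenvalues. We take $D=12(n+1)$.

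Next we verify (10) with $J=\{1,2\}$ and $q=p^2$. The lower bound on $\eta^2=\delta^2\eta_0^2$ is (15). The upper bound holds with equality. The condition $\mu\le ap/512$, which also completes Assumption 2, is equivalent to $\eta^2\kappa\ge\frac1{16}$.

Case (B) of Proposition 7 now applies for large $m$. It gives property 2, since $a\kappa/(128p)=64\eta^2\kappa/p^2$. By (4), $\sigma(A)\ge p^{n+2}/2$. As $n$ depends only on $p$, a suitable $c$ exists. ∎

Theorems 8 and 10 identify the threshold. For fixed $p<1$, a constant tolerance $\eta=\eta(\kappa)$ preserves the bound $O(\sigma(A)^{-1}\ln(1/\epsilon))$, uniformly over all problems (1), if and only if $\eta=O(\kappa^{-1/2})$.

### 5.4 Small blocks and polynomial dimension

**Theorem 11.** *Let $\eta\in(0,1)$, and let $N\ge8\kappa^3/(p^5\epsilon^4\rho)$ be even, with $pN$ an integer. In each of the following cases there are a matrix $A$ as in (1), with $2\times2$ diagonal blocks and $\sigma(A)\ge p^2/2$, and a point $x_0$ for which the stated bound holds with probability at least $1-\rho$.*

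*(i) If $p\le2^{-8}$, $\eta^2\ge64p$, $\kappa\ge2^{11}$ and $\eta_k\ge\eta$ for all $k$, then*
$$K_\epsilon>\frac\kappa{512\,p}\ln\frac1\epsilon.$$

*(ii) If $p\le2^{-31}$, $\eta^2<64p$, $\eta^2\kappa\ge2^{12}$ and $\eta_k=\eta$ for all $k$, then*
$$K_\epsilon>\frac{\eta^2\kappa}{2^{25}p^2}\ln\frac1\epsilon.$$

*Proof.* Take $v=(\sqrt{1-\delta^2},\delta)^T$ and $B=I-(1-\mu)vv^T$, where

$$\delta^2=\tfrac12\ \text{ in case (i)},\qquad \delta^2=\frac{\eta^2}{2^{17}p}<2^{-11}\ \text{ in case (ii)}.$$

The possible eigenvalues of $A_S$ are $\mu<\lambda_1\le\lambda_2<1$, where $\lambda_i=B_{ii}$. We take $a=\delta^2/2$ and $D=4$. The bound on $\sigma(A)$ is (4).

In case (i), $\mu\le a/512$ and case (A) of Proposition 7 applies. In case (ii), take $J=\{1\}$ and $q=p$. The conditions (10) become

$$\eta^2\kappa\ge2^{27}\sqrt p,\qquad 2^{12}p\delta^2\le\eta^2\le2^{-14}\delta^2.$$

They hold because $p\le2^{-31}$, and they imply $\mu\le a/512$. So case (B) applies, with $\beta=1/(64\delta^2)>32$.

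In both cases $a\kappa/(128p)$ is the stated coefficient. We show below that $W=1/\epsilon$ is valid. Since $\pi_{\min}=p^2$ and $K\le\kappa/(512p\epsilon)$, condition (13) then follows from the bound on $N=2m$.

*Step 1: bounds on the CG polynomial.* We claim that, on $\mathcal B_{k+1}$, the polynomial of iteration $k$ satisfies

$$|R(\mu)|\le1,\qquad |R(\lambda_1)|\le1,\qquad |R(\lambda_2)|\le\tfrac12,\qquad R(1)^2\le Q, \tag{16}$$

where $Q=8$ in case (i) and $Q=512$ in case (ii). Note that $4pQ^2\le1$ in both cases.

By Lemma 5, we may apply Lemma 1 with $\lambda=\lambda_1$. Every root $\nu$ of $R$ therefore lies in $[\frac34\lambda_1,1]$, and $1-\lambda_1/\nu\in[-\frac13,1-\lambda_1]$. Together with $\nu\ge\mu$, this gives the first two bounds.

In case (i), $\lambda_1=\lambda_2\ge\frac12$, so the third bound follows as well. Here $A_S$ has at most three distinct eigenvalues. A third CG step would make $\mu$ a Ritz value, which is impossible. So $R$ has degree at most two and roots in $[\frac38,1]$, and $R(1)^2\le(5/3)^4<8$.

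For the rest of the proof write $g^j=\gamma^jv+z^jv^\perp$, where $v^\perp=(-\delta,\sqrt{1-\delta^2})^T$. Since $\delta^2\le\frac12$, the second entry of $g^j$ satisfies

$$(g^j_2)^2\ge\tfrac14(z^j)^2-\tfrac12(\gamma^j)^2=\tfrac14\|g^j\|^2-\tfrac34(\gamma^j)^2. \tag{17}$$

In case (ii) we have $G\ge\beta V\ge32\Gamma$. Balance then gives

$$\sum_{j:T_j=\{2\}}(g_2^j)^2\ge p(1-p)\Big(\frac G8-\frac{3\Gamma}2\Big)\ge\frac{pG}{16},\qquad \sum_{j:T_j=\{1,2\}}(z^j)^2\ge p^2\Big(\frac G2-2\Gamma\Big)\ge\frac{p^2G}4.$$

These sums are the squared norms of the components of $g_S$ in the eigenspaces of $\lambda_2$ and $1$. The stopping test gives $\|R(A_S)g_S\|^2\le2p\eta^2G$. Hence $R(\lambda_2)^2\le32\eta^2\le\frac14$ and $R(1)^2\le8\eta^2/p\le512$. This proves (16).

*Step 2: the second moment of $\xi^j$.* Fix $j$ and condition on a past in $\mathcal B_k$. We have $\xi^j=(\gamma^j)^2/\mu+(z^j)^2$. If $\xi^j=0$, it remains zero. Otherwise put $s=(z^j)^2/\xi^j\in[0,1]$, and note that $(\gamma^j)^2\le\mu\xi^j$. If $S_k$ is balanced, then (11), (16) and (17) give

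$$\frac{(\xi^j)^+}{\xi^j}\le\begin{cases}1,&T_j=\emptyset\text{ or }\{1\},\\ 1-\frac3{16}s+\mu,&T_j=\{2\},\\ 1+(Q-1)s,&T_j=\{1,2\}.\end{cases}$$

The squares of the last two expressions are at most $1-s/3+3\mu$ and $1+Q^2s$, respectively. These bounds do not depend on the rest of the sample. Moreover,

$$p(1-p)\le\mathbf P(T_j=\{2\})\le p,\qquad \mathbf P(T_j=\{1,2\})\le p^2.$$

Therefore the conditional expectation of $(\xi^j_{k+1})^2\mathbf 1_{\mathcal B_{k+1}}$ is at most

$$\Big(1+3p\mu-s\big(\tfrac13p(1-p)-p^2Q^2\big)\Big)(\xi_k^j)^2\le(1+3p\mu)(\xi^j_k)^2,$$

where we used $4pQ^2\le1$. By (12) and induction, for $k\le K$,

$$\mathbf E[(\xi_k^j)^2\mathbf 1_{\mathcal B_k}]\le e^{3p\mu K}\le1/\epsilon. \qquad ∎$$

## 6 Discussion

### 6.1 Comparison of complexity results

The table lists iteration counts without the logarithm in the accuracy. Constants may depend on $p$ in the first two rows and are absolute in the last two. Each row is subject to the hypotheses of its theorem.

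| Instance | Exact solves, upper bound | Inexact solves, lower bound | Tolerances |
|---|---|---|---|
| Theorem 9 | $\eta^{-2}\ln(2/\eta)$ | $\kappa/\ln(2/\eta)$ | any $\eta_k\ge\eta$ |
| Theorem 10 | $1$ | $\eta^2\kappa$ | $\eta_k=\eta$ |
| Theorem 11(i) | $p^{-2}$ | $\kappa/p$ | any $\eta_k\ge\eta$ |
| Theorem 11(ii) | $p^{-2}$ | $\eta^2\kappa/p^2$ | $\eta_k=\eta$ |

The last three lower bounds match Theorem 8. In particular, if $p\le2^{-31}$ and $\eta^2\kappa\ge2^{12}$, then the complexity on the instances of Theorem 11, with constant tolerance and fixed $\rho$, is

$$\Theta\Big(\frac{\kappa\min\{\eta^2,p\}}{p^2}\ln\frac1\epsilon\Big).$$

### 6.2 Total work

By (C3), an exact solve takes a bounded number of CG steps on the instances of Theorems 10 and 11. A truncated solve takes at least one. The separations therefore also hold for the number of products with $A_S$.

For example, take $p=10^{-3}$, $\eta=0.9$ and $\kappa\ge2^{11}$ in Theorem 11(i). Up to a change of signs, $A$ is the Hessian of a ridge regression problem in which orthogonal features are each listed twice. Exact solves need at most about $2\cdot10^6\ln(1/(\epsilon\rho))$ iterations, each with at most three CG steps, whatever the value of $\kappa$. Truncated solves need more than $1.9\,\kappa\ln(1/\epsilon)$ iterations. This is a worst-case statement, and it does not contradict the experiments in [5].

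The loss can be avoided with a different test when $\mu$ is known. Stopping when $\|r\|^2\le\mu\langle t,A_St\rangle$ gives $\Delta_*\le2\Delta$ by the identity in (14). This is an instance of the condition of Lee and Wright [8], and it costs only a factor two in the iteration bound.

### 6.3 Limitations

We have not optimized the constants, including the bound on $p$ in Theorem 11(ii). Our proofs of Theorems 9 and 10 require a dimension exponential in the number of iterations. We do not know whether the logarithms in Theorem 9 can be removed. Finally, as $p\to0$, Theorem 11 shows that Theorem 8 is sharp among matrices with $\sigma(A)\ge p^2/2$. A better bound may hold when $\sigma(A)$ is much larger than $p^2$.

## 7 Conclusion

A fixed relative residual tolerance is nearly harmless for the full Newton method on quadratics, but not for its randomized block version. For every fixed sampling ratio below one, the iteration bound for exact block solves can grow by a factor of order $\eta^2\kappa$, and it grows by at most $1+\eta^2\kappa$. With this stopping rule and a constant tolerance, FCD is guaranteed to retain the benefit of its curvature information only when $\eta=O(\kappa^{-1/2})$.

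## References

[1] R. H. Byrd, J. Nocedal and F. Oztoprak. An inexact successive quadratic approximation method for L-1 regularized optimization. *Math. Program.* 157, 2016.

[2] R. S. Dembo, S. C. Eisenstat and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19, 1982.

[3] M. Dereziński and J. Yang. Solving dense linear systems faster than via preconditioning. *STOC*, 2024. arXiv:2312.08893.

[4] S. C. Eisenstat and H. F. Walker. Choosing the forcing terms in an inexact Newton method. *SIAM J. Sci. Comput.* 17, 1996.

[5] K. Fountoulakis and R. Tappenden. A flexible coordinate descent method. *Comput. Optim. Appl.* 70, 2018. arXiv:1507.03713.

[6] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36, 2015.

[7] M. Hanke. *Conjugate Gradient Type Methods for Ill-Posed Problems.* Longman, 1995.

[8] C.-P. Lee and S. J. Wright. Inexact variable metric stochastic block-coordinate descent for regularized optimization. *J. Optim. Theory Appl.* 185, 2020. arXiv:1807.09146.

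[9] J. Liesen and Z. Strakoš. *Krylov Subspace Methods: Principles and Analysis.* Oxford University Press, 2013.

[10] N. Loizou and P. Richtárik. Convergence analysis of inexact randomized iterative methods. *SIAM J. Sci. Comput.* 42, 2020. arXiv:1903.07971.

[12] A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.* 26, 1986.

[13] Z. Qu, P. Richtárik, M. Takáč and O. Fercoq. SDNA: Stochastic dual Newton ascent for empirical risk minimization. *ICML*, 2016. arXiv:1502.02268.

[14] R. Tappenden, P. Richtárik and J. Gondzio. Inexact coordinate descent: complexity and preconditioning. *J. Optim. Theory Appl.* 170, 2016. arXiv:1304.5530.

[15] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht. Breaking locality accelerates block Gauss-Seidel. *ICML*, 2017. arXiv:1701.03863.

[16] H. Zhu and X. Qian. A stochastic block-coordinate proximal Newton method for nonconvex composite minimization. arXiv:2412.18394.
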